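# THE LEAST EXPECTED ERROR OF A ONE-DRAW ZERO EMPIRICAL ERROR CLASSIFIER FOR TWO SPHERICAL GAUSSIAN CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is drawn once from a prior distribution and is accepted if it makes no error on a random learning set. Basalykas (1996) found the expected error, conditional on acceptance, of a linear classifier with Gaussian weights. We minimize this error over all priors on all measurable classifiers, in the worst case over the direction of the class means. The two classes are spherically Gaussian with opposite means at a fixed distance, and the dimensionality $p$ grows proportionally to the number $N$ of learning vectors per class. No prior improves the main term of Basalykas' expansion. Removing the threshold of the linear classifier improves the term of order $1/N$ by an explicit amount, and the resulting rule is optimal to every order in $1/N$. It is nevertheless not exactly optimal. The largest possible further gain is $\exp(-pI+o(p))$ with an explicit $I>0$, and cubic discriminant functions come arbitrarily close to this exponent.

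**Key words:** expected error, zero empirical error classifier, annealed learning curve, minimax lower bound, prior distribution, dimensionality.

**1. Introduction.** Suppose that a $p$-variate observation $\mathbf X$ has to be assigned to one of two classes $\pi_1,\pi_2$, and that $N$ learning vectors from each class are available. Many rules may classify all the learning vectors correctly. A simple model of the choice among them is to draw a rule at random and to condition on the event $S$ that its empirical error is zero. The conditioning applies to the rule and the learning set together. In statistical physics the resulting expected probability of misclassification (PMC) is called annealed (Seung *et al.*, 1992).

Raudys (1993) used this model for linear discriminant functions (DF). For spherically Gaussian classes and Gaussian weights, Basalykas (1996) represented the expected PMC as a ratio of double integrals and found two terms of its asymptotic expansion. Dičiūnas and Raudys (2000) simplified the asymptotics, and Dičiūnas (2001) treated non-centered classes.

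In a different model the learning set is kept fixed and the draws are repeated, without limit, until one succeeds. For linear classifiers it was studied by Theisen *et al.* (2021) and by Chen and El Alaoui (2026). For neural networks it is known as "guess and check" (Chiang *et al.*, 2023), and the results of Buzaglo *et al.* (2024) and Alexander *et al.* (2025) show that the prior induced by the architecture can matter a great deal. We make no claim about unlimited repetition.

The exact error formulae in these works concern particular priors. They do not say whether another distribution of weights, or a nonlinear DF, would do better than Basalykas' formula. Half-spaces solve related extremal problems: they maximize the probability that several positively equicorrelated Gaussian vectors all fall in a set of given measure (Borell, 1985; Isaksson and Mossel, 2012). The expected PMC, however, is a ratio of two probabilities, and these theorems do not bound it. We shall see that half-spaces are in fact not its minimizers.

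The purpose of this paper is to find the least expected PMC in the one-draw model, including the exponential order of the amount by which it differs from that of a random hyperplane through the origin. We know of no earlier sharp bound over all priors for this criterion, even for the main term.

**2. Main assumptions and results.** We keep the assumptions of Basalykas (1996) on the data:

– the classes are $\mathrm N(\mathbf C,\mathbf I)$ and $\mathrm N(-\mathbf C,\mathbf I)$, with equal prior probabilities;

– the learning set consists of $N$ vectors from each class, all independent;

– the distance $\delta>0$ between the classes is fixed, and $|\mathbf C|=R=\delta/2$;

– $p,N\to\infty$ so that $p/(2N)\to\lambda\in(0,\infty)$.

We drop the assumptions on the DF. A *classifier* is any measurable function $f:\mathbf R^p\to[0,1]$, where $f(\mathbf X)$ is the probability of assigning $\mathbf X$ to $\pi_1$. Randomized decisions are made independently. Let $\gamma$ be the standard Gaussian measure in the relevant dimension, and put

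$$Pf(\mathbf C)=\int f(\mathbf C+\mathbf X)\,d\gamma=\int fL_{\mathbf C}\,d\gamma,\qquad L_{\mathbf C}(\mathbf X)=e^{\mathbf C\cdot\mathbf X-|\mathbf C|^2/2}.$$

The probabilities of correct classification, and the probability of $S$, are

$$Q_1=Pf(\mathbf C),\quad Q_2=1-Pf(-\mathbf C),\quad Q=\frac{Q_1+Q_2}2,\qquad W=(Q_1Q_2)^N.$$

We exclude classifiers that equal $0$ a.e. or $1$ a.e., since they never succeed. Then $W>0$.

A *prior* $\Pi$ is a probability distribution on a jointly measurable family of classifiers. It may depend on $p$, $N$ and $\delta$. The expected PMC and its minimax value are

$$EP_N(\Pi,\mathbf C)=\frac{\int(1-Q)W\,d\Pi}{\int W\,d\Pi},\qquad EP_N^*=\inf_\Pi\,\sup_{|\mathbf C|=R}EP_N(\Pi,\mathbf C).\tag{1}$$

The first formula extends definition (4), (5) of Basalykas (1996) to a general prior. The supremum expresses that the direction of $\mathbf C$ is unknown. It can be omitted when the prior is rotation invariant, as it is for a fully connected network whose first-layer weights are i.i.d. centered Gaussian and independent of the other parameters.

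Let $EP_N^{\rm lin}$ be the expected PMC for Basalykas' prior, that is, for the DF $\mathbf A\cdot\mathbf X+a$ with independent $\mathrm N(0,1)$ coefficients. Let $EP_N^0$ be the same quantity with the threshold $a$ set to zero.

Denote by $\varphi$ and $\Phi$ the standard normal density and distribution function, and put

$$m(t)=\frac{\varphi(t)}{\Phi(t)},\qquad k(t)=-m'(t)=m(t)(t+m(t)).$$

It is known that $0<k<1$ and that $m$ is convex (Sampford, 1953). Differentiation gives

$$m''(t)=tk(t)+m(t)(2k(t)-1).\tag{2}$$

Let $s=Ru_0$ be the unique root in $(0,R)$ of

$$\frac{m(s)}s=\frac{\lambda}{R^2-s^2}.\tag{3}$$

This is the limiting form of Eq. (26) of Basalykas (1996), so $\Phi(-s)$ is the limit of the *main term* of that paper. Finally, let

$$\xi_0=1+\frac{2}{s^2(1-u_0^2)},\qquad I(\xi)=\frac{\xi-1-\ln\xi}2,\qquad \chi_0=\varphi(s)\left(k(s)+\frac{m(s)}s\,\frac{1+u_0^2}{1-u_0^2}\right)^{-1}.$$

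All three theorems hold under the assumptions listed above.

**Theorem 1.** *We have $EP_N^0\to\Phi(-s)$ and*

$$EP_N^*=EP_N^0-\exp\big(-pI(\xi_0)+o(p)\big).\tag{4}$$

*For every fixed $\xi_1>\xi_0$ the cubic DF*

$$g(\mathbf X)=(\mathbf A\cdot\mathbf X)\left(\xi_1+\frac{(\mathbf A\cdot\mathbf X)^2}3-\frac{|\mathbf X|^2}p\right),\tag{5}$$

*with $\mathbf A$ uniform on the unit sphere, has expected PMC $EP_N^0-\exp(-pI(\xi_1)+o(p))$.*

**Theorem 2.** *The largest possible improvement on Basalykas' prior is*

$$EP_N^{\rm lin}-EP_N^*=\frac{\kappa+o(1)}N,\qquad \kappa=\frac{\chi_0\,m(s)}{2(\lambda+k(s))}\left(\frac1{1-u_0^2}-k(s)\right)>0.\tag{6}$$

The lower bound for the main term also holds with high probability, and it survives a subexponential number of draws.

**Theorem 3.** *Let $M$ independent draws from $\Pi$ be tested on the same learning set, where $\ln M=o(N)$, and let the first successful one be retained. For every $\varepsilon>0$ and every sequence of priors there are means $\mathbf C$, $|\mathbf C|=R$, such that*

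$$\Pr\big(\text{the retained classifier has PMC below }\Phi(-s)-\varepsilon\ \big|\ \text{some draw succeeds}\big)\to0.$$

*For rotation invariant priors this holds for all such means.*

Below, $K$ and $c$ denote positive constants which do not depend on $p$ or on the classifier, and $p$ is sufficiently large. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\gamma$.

**3. Integral representation of the expected error.** Let $\sigma$ be the uniform distribution on the sphere $|\mathbf C|=R$. For a single classifier $f$ define

$$d\nu=\frac{W\,d\sigma}{\int W\,d\sigma},\qquad \mathcal E(f)=\int(1-Q)\,d\nu .$$

For any prior, Fubini's theorem gives

$$\sup_{\mathbf C}EP_N(\Pi,\mathbf C)\geqslant\frac{\iint(1-Q)W\,d\sigma\,d\Pi}{\iint W\,d\sigma\,d\Pi}\geqslant\inf_f\mathcal E(f).$$

Conversely, a uniformly random rotation of $f$ has expected PMC $\mathcal E(f)$ for every $\mathbf C$. Therefore

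$$EP_N^*=\inf_f\mathcal E(f).\tag{7}$$

For a unit vector $\mathbf v$ let $H_{\mathbf v}$ be the indicator of $\{\mathbf v\cdot\mathbf X>0\}$, and let $H$ be the indicator of $\{x_1>0\}$. Write

$$\mathbf C=(t,r\theta),\qquad r=\sqrt{R^2-t^2},\qquad\theta\in S^{p-2}.$$

For $f=H$ we have $Q_1=Q_2=\Phi(t)$. Under $\nu$ the variable $t$ then has a density $\nu_0(t)$ proportional to $e^{2NZ(t)}$, where

$$Z(t)=\ln\Phi(t)+\frac{\lambda_2}2\ln\Big(1-\frac{t^2}{R^2}\Big),\qquad\lambda_2=\frac{p-3}{2N}.$$

Thus

$$EP_N^0=\mathcal E(H)=1-q_0,\qquad q_0=\int_{-R}^R\Phi(t)\nu_0(t)\,dt.\tag{8}$$

We have $Z''\leqslant-c$. By (3), the maximum point $s_N$ of $Z$ tends to $s$, and $\varphi(s_N)/|Z''(s_N)|\to\chi_0$.

We shall have to compare errors whose difference is exponentially small, so separate expansions of them would not suffice. We use instead an exact identity of the type introduced by Stein (1986). Put

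$$\chi(t)=2N\int_t^R(\Phi(v)-q_0)\,e^{2N(Z(v)-Z(t))}\,dv .$$

**Lemma 1.** *We have $q_0\to\Phi(s)$ and $|\chi(t)|\leqslant Kr^2$ on $(-R,R)$. Moreover, $\chi(t_N)\to\chi_0$ whenever $t_N\to s$.*

*Proof.* Consider

$$\psi(v)=\frac{\Phi(v)-\Phi(s_N)}{-Z'(v)}=\frac{(\Phi(v)-\Phi(s_N))(R^2-v^2)}{\lambda_2v-m(v)(R^2-v^2)}.$$

The only zero of the last denominator in $[-R,R]$ is the simple zero $s_N$, and this remains true in the limit $\lambda_2=\lambda$. Hence $|\psi'|\leqslant K$, $\psi(\pm R)=0$ and $\psi(s_N)\to\chi_0$. Integration by parts gives

$$\chi(t)=\psi(t)+\int_t^R\big(\psi'(v)-\psi_0\big)e^{2N(Z(v)-Z(t))}dv,$$

where $\psi_0=2N(q_0-\Phi(s_N))=\int\psi'\nu_0\,dv=O(1)$. In particular $q_0\to\Phi(s)$.

For $v\geqslant t\geqslant s_N$ we have $Z(v)-Z(t)\leqslant-c(v-t)^2$. So for $t\geqslant s_N$ the integral is at most $K\min(R-t,N^{-1/2})$ in absolute value. The same integral over $(-R,R)$ vanishes. For $t\leqslant s_N$ we may therefore integrate over $(-R,t)$ instead and obtain the bound $K\min(R+t,N^{-1/2})$. The remaining assertions follow. ∎

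Now let $t$ have a density proportional to $\nu_0(t)e^{2N\ell(t)}$, where $\ell$ is smooth and $\ell$, $r\ell'$ are bounded. Let $Q$ be a random variable with conditional mean $\widehat Q(t)$. Since $(\chi\nu_0)'=-2N(\Phi-q_0)\nu_0$, integration by parts gives $E(\Phi(t)-q_0)=E\,\chi(t)\ell'(t)$. Consequently

$$E(1-Q)-EP_N^0=EJ(t),\qquad J=\Phi-\widehat Q-\chi\ell'.\tag{9}$$

*Proof of Theorem 2, given Theorem 1.* By formulae (11)–(15) of Basalykas (1996), $EP_N^{\rm lin}=E(1-Q)$, where $Q=\frac12(\Phi(t+w)+\Phi(t-w))$ and $(t,w)$ has density proportional to

$$\nu_0(t)\left[\frac{\Phi(t+w)\Phi(t-w)}{\Phi^2(t)}\right]^N(1+w^2)^{-(p+1)/2}.$$

The expression in square brackets is at most $1$, since $\ln\Phi$ is concave. Near $w=0$ it equals $\exp(-k(t)w^2+O(w^4))$. Substitute $w=v/\sqrt N$ and use dominated convergence with the majorant $(1+cv^2)^{-3}$. We find that the marginal density of $t$ is at most $K\nu_0(t)$, so $t\to s$ in probability. We also find, uniformly in $t$,

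$$E(w^2|t)=\frac{1+o(1)}{2N(\lambda+k(t))},\qquad E(w^4|t)=O(N^{-2}).$$

Here $\ell'(t)=\frac12E\big(m(t+w)+m(t-w)\,|\,t\big)-m(t)$. Taylor's formula yields

$$J(t)=\tfrac12\big(t\varphi(t)-\chi(t)m''(t)\big)E(w^2|t)+O(N^{-2}).$$

By (2) and the definition of $\chi_0$,

$$s\varphi(s)-\chi_0m''(s)=2\chi_0m(s)\Big(\frac1{1-u_0^2}-k(s)\Big).$$

Thus (9) gives $EP_N^{\rm lin}-EP_N^0=(\kappa+o(1))/N$, and (6) follows from (4). ∎

**4. Lower bound for the main term.** We show that no classifier improves the main term, and that a classifier which attains it is close to a half-space.

We first collect some properties of $P$. Part (a) below is well known (Bakry and Ledoux, 1996). Part (c) uses the energy increment argument of weak regularity lemmas (Frieze and Kannan, 1999); for related reductions of dimension in Gaussian space see De *et al.* (2020).

**Lemma 2.** (a) *For every classifier $f$ the function $\Phi^{-1}(Pf)$ is 1-Lipschitz.*

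(b) *Let $h\in L^2(\gamma)$ on $\mathbf R^d$. On the ball of radius $R$, the function $Ph$, its gradient and its Hessian are bounded in norm by $K\|h\|_2$. If $r\leqslant R$ and $\theta$ is uniform on $S^{d-1}$, then*

$$E|\nabla Ph(r\theta)-\nabla Ph(0)|^2\leqslant K\|h\|_2^2/d.$$

*Here $K$ depends only on $R$.*

(c) *For every classifier $f$ and $\eta>0$ there is a subspace $V$ of dimension at most $e^{R^2}\eta^{-2}$ such that $|Pf(\mathbf C)-Pf(\mathbf C_V)|\leqslant\eta$ for $|\mathbf C|\leqslant R$. Here $\mathbf C_V$ is the projection of $\mathbf C$ on $V$.*

*Proof.* (a) The derivative of $Pf$ in a unit direction $\mathbf v$ is $\int f(\mathbf C+\mathbf X)\,\mathbf v\cdot\mathbf X\,d\gamma$. For a given value of $Pf(\mathbf C)$ this is largest for a half-space, where it equals $\varphi(\Phi^{-1}(Pf(\mathbf C)))$.

(b) The Hermite expansion of $h$ gives $Ph(\mathbf y)=\sum_j\langle T_j,\mathbf y^{\otimes j}\rangle/\sqrt{j!}$, where the symmetric tensors $T_j$ satisfy $\sum_j|T_j|^2=\|h\|_2^2$ in Euclidean norm. Termwise differentiation proves the first claim. It also gives

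$$|\nabla Ph(r\theta)-\nabla Ph(0)|\leqslant\sum_{j\geqslant2}\frac{jR^{j-1}}{\sqrt{j!}}\,|T_j\theta|,$$

where $T_j\theta$ is the contraction in one index. Since $E|T_j\theta|^2=|T_j|^2/d$, the Cauchy–Schwarz inequality proves the second claim.

(c) Let $f_V$ be the conditional expectation of $f$ given $\mathbf X_V$. Then $Pf(\mathbf C_V)=\int f_VL_{\mathbf C}\,d\gamma$. Start with $V=\{0\}$. If the required inequality fails at $\mathbf C$, let $V'$ be spanned by $V$ and $\mathbf C$. Then

$$\eta<\Big|\int(f_{V'}-f_V)L_{\mathbf C}\,d\gamma\Big|\leqslant e^{R^2/2}\|f_{V'}-f_V\|_2 .$$

Replacing $V$ by $V'$ thus increases $\|f_V\|_2^2$ by more than $\eta^2e^{-R^2}$. As $\|f_V\|_2\leqslant1$, this happens at most $e^{R^2}\eta^{-2}$ times. ∎

The next inequality will show that unequal errors in the two classes bring no advantage.

**Lemma 3.** *If $z>0$ and $\Phi(b_1)+\Phi(b_2)=2\Phi(z)$, then*

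$$b_1+b_2\geqslant2z,\qquad m(b_1)+m(b_2)\leqslant\frac{m(z)}z\,(b_1+b_2).$$

*Proof.* Write $\Phi(b_1)=\Phi(z)+v$ and $\Phi(b_2)=\Phi(z)-v$, where we may take $v\geqslant0$. Both relations are equalities at $v=0$. Since $\Phi(b_1)+\Phi(b_2)>1$, we have $b_1\geqslant|b_2|$. Hence

$$\frac{d(b_1+b_2)}{dv}=\frac1{\varphi(b_1)}-\frac1{\varphi(b_2)}\geqslant0,$$

which proves the first relation. For the second put $\alpha=m(z)/z$. Then

$$\frac d{dv}\big(\alpha(b_1+b_2)-m(b_1)-m(b_2)\big)=\frac{\alpha+k(b_1)}{\varphi(b_1)}-\frac{\alpha+k(b_2)}{\varphi(b_2)}.$$

By the first relation, $\varphi(b_2)/\varphi(b_1)\geqslant e^{z(b_1-b_2)}$. It is therefore enough that $(\alpha+k(b))e^{zb}$ be nondecreasing in $b$, that is, $m(z)+zk(b)\geqslant m''(b)$. The convexity of $m$, followed by (2) and $k<1$, gives

$$m(z)+zk(b)\geqslant m(b)+bk(b)\geqslant m''(b).\qquad∎$$

**Lemma 4.** *Let $p^{-1/10}\leqslant\zeta\to0$. For every sequence of classifiers $f$ there are subsets $U$ of the sphere $|\mathbf C|=R$, with $\nu(U)\leqslant e^{-N\zeta^2}$, which have the following property. If, along a subsequence, points $\mathbf C$ of the sphere outside $U$ satisfy $\liminf Q(\mathbf C)\geqslant\Phi(s)$, then along this subsequence*

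$$Q(\mathbf C)\to\Phi(s)\qquad\text{and}\qquad\min_{\mathbf v}\|f-H_{\mathbf v}\|_1\to0 .$$

*Proof.* If $Q\leqslant\frac14+\frac12\Phi(s)$ on the whole sphere, take $U$ empty; such indices occur only finitely often in the subsequence. Otherwise both $Q_j$ exceed $\Phi(s)-\frac12$ at some point. By Lemma 2(a), we then have $Q_j\geqslant c$ on the ball $|\mathbf C|\leqslant R$.

Take $V$ from Lemma 2(c) with $\eta=p^{-1/4}$. Its dimension $d$ is at most $K\sqrt p$, and $d\geqslant1$ because $Q(0)=1/2$. Under $\sigma$ the density of $\mathbf x=\mathbf C_V$ is proportional to $(1-|\mathbf x|^2/R^2)^{(p-d-2)/2}$. Under $\nu$ it is therefore proportional to $\exp(2N\Theta(\mathbf x)+O(N\eta))$, where

$$\Theta(\mathbf x)=\frac12\ln\big(Q_1(\mathbf x)Q_2(\mathbf x)\big)+\frac{\lambda_3}2\ln\Big(1-\frac{|\mathbf x|^2}{R^2}\Big),\qquad\lambda_3=\frac{p-d-2}{2N}\to\lambda .$$

Let $U$ consist of the null set $|\mathbf x|=R$ and the set where $\Theta((1-\zeta)\mathbf x)>\Theta(\mathbf x)+\zeta^2$. The change of variable $\mathbf x\mapsto(1-\zeta)\mathbf x$ shows that

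$$1\geqslant(1-\zeta)^de^{2N\zeta^2-KN\eta}\,\nu(U).$$

Since $d+N\eta=o(N\zeta^2)$, this gives $\nu(U)\leqslant e^{-N\zeta^2}$.

Let $\mathbf C\notin U$ be as in the statement. By the mean value theorem, some point $\mathbf y$ of the segment from $(1-\zeta)\mathbf x$ to $\mathbf x$ satisfies $\mathbf y\cdot\nabla\Theta(\mathbf y)\geqslant-\zeta$. Also $Q(\mathbf y)=Q(\mathbf C)+o(1)$.

Write $Q_j(\mathbf y)=\Phi(b_j)$ and $Q(\mathbf y)=\Phi(z)$, so that $z\geqslant s-o(1)$. Lemma 2(a) gives $b_1+b_2\leqslant2|\mathbf y|$ and $|\nabla\ln Q_j(\mathbf y)|\leqslant m(b_j)$. By Lemma 3, $z\leqslant|\mathbf y|$ and

$$-\zeta\leqslant\mathbf y\cdot\nabla\Theta(\mathbf y)\leqslant|\mathbf y|^2\left(\frac{m(z)}z-\frac{\lambda_3}{R^2-|\mathbf y|^2}\right).$$

The function $m(z)/z$ decreases, so (3) forces $|\mathbf y|\leqslant s+o(1)$. Hence both $z$ and $|\mathbf y|$ tend to $s$, and $Q(\mathbf C)\to\Phi(s)$. Finally, with $\mathbf v=\mathbf y/|\mathbf y|$,

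$$e^{-|\mathbf y|^2/2}\int|f-H_{\mathbf v}|\,\sinh|\mathbf y\cdot\mathbf X|\,d\gamma=\Phi(|\mathbf y|)-Q(\mathbf y)\to0 .$$

As $|f-H_{\mathbf v}|\leqslant1$, it follows that $\|f-H_{\mathbf v}\|_1\to0$. ∎

*Proof of Theorem 3.* Take $\zeta=\max\big(p^{-1/10},\sqrt{2\ln M/N}\big)$. Lemma 4 holds for every sequence of classifiers. Hence, for large $p$,

$$\nu\big(Q>\Phi(s)+\varepsilon\big)\leqslant e^{-N\zeta^2}\quad\text{for all }f.$$

Multiply by $\int W\,d\sigma$ and integrate over $\Pi$. We conclude that for some $\mathbf C$

$$\int_{Q>\Phi(s)+\varepsilon}W\,d\Pi\leqslant e^{-N\zeta^2}\int W\,d\Pi .$$

For a rotation invariant prior neither side depends on $\mathbf C$. The probability of retaining a classifier with $Q>\Phi(s)+\varepsilon$ is at most $M$ times the left side. The probability that some draw succeeds is at least $\int W\,d\Pi$. Their ratio is at most $Me^{-N\zeta^2}\leqslant e^{-N\zeta^2/2}\to0$. ∎

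**5. Asymptotic expansion for the expected error near a hyperplane.** Write

$$\mathbf X=(x_1,\mathbf Y),\qquad \xi=|\mathbf Y|^2/p,\qquad \mathcal B(\bar\xi)=\{|\mathbf X|^2\leqslant\bar\xi p\}.$$

In this section $\bar\xi>1$ is fixed, and $f=H+h$ is a sequence of classifiers such that

$$h=0\ \text{outside }\mathcal B(\bar\xi),\qquad\int h\,\mathbf Y\,d\gamma=0,\qquad0<\Delta:=\int|x_1h|\,d\gamma\to0.\tag{10}$$

The second condition removes the freedom of rotating the hyperplane. Note that $h\leqslant0$ for $x_1>0$ and $h\geqslant0$ for $x_1<0$. Put $\beta=\int h\,d\gamma$.

A bar will denote the average over the uniform distribution $\tau$ of $\theta\in S^{p-2}$. Identity (9) applies with

$$\ell(t)=\frac1{2N}\ln\overline W(t)-\ln\Phi(t),\qquad\widehat Q(t)=\int Q\,d\nu_t,\qquad d\nu_t=\frac{W\,d\tau}{\overline W(t)} .$$

We shall calculate $J$ with an error $o(\Delta)$, however fast $\Delta$ tends to zero. Unless stated otherwise, the estimates are uniform in $t\in(-R,R)$.

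*Size of the perturbation.* Let

$$h_t(\mathbf Y)=\int h\,\varphi(x_1-t)\,dx_1,\qquad\Delta(\mathbf Y)=\int|x_1h|\,\varphi(x_1)\,dx_1 .$$

Then

$$Q_1=\Phi(t)+Ph_t(r\theta),\qquad Q_2=\Phi(t)-Ph_{-t}(-r\theta).\tag{11}$$

A density on $(0,\infty)$ which has mass $b$ and is bounded by $1/\sqrt{2\pi}$ has first moment at least $\sqrt{\pi/2}\,b^2$. Apply this to $|h|\varphi$ on each half-line. Since $h$ has opposite signs on the two half-lines, we get

$$h_0^2(\mathbf Y)\leqslant\sqrt{2/\pi}\,\Delta(\mathbf Y),\tag{12}$$

and also $\int|h|\varphi\,dx_1\leqslant K\sqrt{\Delta(\mathbf Y)}$.

Both $\varphi(x_1-t)$ and the absolute value of its $t$-derivative are at most $K\varphi(x_1)(1+|x_1|e^{R|x_1|})$. By the Cauchy–Schwarz inequality, $\int|x_1h|e^{R|x_1|}\varphi\,dx_1\leqslant K\sqrt{\Delta(\mathbf Y)}$. Therefore

$$\|h_t\|_2+\|\partial_th_t\|_2\leqslant K\sqrt\Delta.\tag{13}$$

For every unit vector $\mathbf v\in\mathbf R^{p-1}$, Hölder's inequality for the measure $|x_1|\,d\gamma$ gives

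$$\int|x_1h|\,e^{R|x_1|}\big(1+|\mathbf v\cdot\mathbf Y|\big)\,d\gamma\leqslant K\Delta^{3/4}.\tag{14}$$

By (10) and (14),

$$|\nabla Ph_t(0)|=e^{-t^2/2}\Big|\int h\,(e^{tx_1}-1)\,\mathbf Y\,d\gamma\Big|\leqslant K\Delta^{3/4}.\tag{15}$$

*Averaging over $\theta$.* Let a dot over a letter denote the derivative in $t$ at fixed $\theta$, with $dr/dt=-t/r$. By (11), (13) and Lemma 2(b), the functions $Q_j-\Phi(t)$ and $r(\dot Q_j-\varphi(t))$ are $O(\sqrt\Delta)$ and are $K\sqrt\Delta$-Lipschitz in $\theta$. In particular $Q_j\geqslant c$, $|\ell|\leqslant K\sqrt\Delta$, and $r\ell'$ is bounded.

The function

$$\Gamma(\theta)=|\nabla Ph_t(r\theta)|+|\nabla Ph_{-t}(-r\theta)|$$

is also $K\sqrt\Delta$-Lipschitz, and $|\nabla_\theta\ln W|\leqslant KN\Gamma$. By (15) and Lemma 2(b),

$$\|\Gamma\|_{L^2(\tau)}\leqslant K\big(\Delta^{3/4}+\sqrt{\Delta/p}\big)=o(\sqrt\Delta).$$

Let $\rho$ be the quadratic Wasserstein distance between $\nu_t$ and $\tau$, that is, the least root mean square geodesic distance over their couplings. The sphere $S^{p-2}$ has Ricci curvature $p-3$. The transportation inequality of Otto and Villani (2000) and the logarithmic Sobolev inequality of Bakry and Émery (1985) state, respectively, that

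$$\rho^2\leqslant\frac2{p-3}\int\ln\frac{d\nu_t}{d\tau}\,d\nu_t\leqslant\frac1{(p-3)^2}\int|\nabla_\theta\ln W|^2d\nu_t .$$

Using an optimal coupling we obtain

$$\rho\leqslant K\|\Gamma\|_{L^2(\nu_t)}\leqslant K\|\Gamma\|_{L^2(\tau)}+K\sqrt\Delta\,\rho .$$

Since $\Delta\to0$, it follows that $\rho=o(\sqrt\Delta)$.

Let $q(\theta)$ be any $K\sqrt\Delta$-Lipschitz function with $\bar q=0$. The Poincaré inequality on the sphere gives $\|q\|_{L^2(\tau)}\leqslant K\sqrt{\Delta/p}$. The same coupling then gives

$$\int q\,d\nu_t=o(\Delta),\qquad\int q^2d\nu_t=o(\Delta).\tag{16}$$

We apply (16) to $q_j=Q_j-\overline Q_j$ and to $r\dot q_j$. First, $\widehat Q=\overline Q+o(\Delta)$. Second, expanding the quotients to first order with a quadratic remainder,

$$r\big(\ell'+m\big)=\frac12\sum_{j=1}^2\int\frac{r\overline Q_j'+r\dot q_j}{\overline Q_j+q_j}\,d\nu_t=\frac r2\sum_{j=1}^2\frac{\overline Q_j'}{\overline Q_j}+o(\Delta).$$

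Since $\chi/r$ is bounded by Lemma 1,

$$J=\Phi-\overline Q-\frac\chi2\left(\ln\frac{\overline Q_1\overline Q_2}{\Phi^2}\right)'+o(\Delta).\tag{17}$$

*Calculation of the averages.* The average of $L_{\mathbf C}(\mathbf X)$ over $\theta$ is $e^{tx_1}\Lambda(t,\xi)$. The moments of the uniform distribution on the sphere give

$$\Lambda(t,\xi)=e^{-R^2/2}\sum_{j\geqslant0}\frac{(r^2\xi/2)^j}{j!}\prod_{i=0}^{j-1}\frac p{p-1+2i}.$$

Each product tends to $1$ and is at most $2^j$. Thus, uniformly for $\xi\leqslant\bar\xi$,

$$\Lambda=e^{(r^2\xi-R^2)/2}+o(1),\qquad\partial_t\ln\Lambda=-t\xi+o(1).\tag{18}$$

Using the signs of $h$, we have $\overline Q_1=\Phi-D+B$ and $\overline Q_2=\Phi-D-B$, where

$$D(t)=\int|h|\sinh(t|x_1|)\,\Lambda\,d\gamma,\qquad B(t)=\int h\cosh(tx_1)\,\Lambda\,d\gamma .$$

By (14), and because $|x_1|\leqslant K\sqrt p$ on the support of $h$,

$$|D|+|D'|\leqslant K\min\big(\Delta^{3/4},\ \Delta e^{K\sqrt p}\big).\tag{19}$$

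Again by (14), replacing $\cosh(tx_1)$ by $1$ changes $B$ and $B'$ by $O(\Delta^{3/4})$. After this replacement $B$ becomes $\int h_0\Lambda\,d\gamma$. Since $\xi\to1$ in $\gamma$-probability, (13), (18) and the Cauchy–Schwarz inequality give

$$B=\beta e^{-t^2/2}+o(\sqrt\Delta),\qquad B'=-t\beta e^{-t^2/2}+o(\sqrt\Delta),\qquad\beta=O(\sqrt\Delta).$$

Hence $(B/\Phi)(B/\Phi)'=-2\pi\beta^2mk+o(\Delta)$. Furthermore,

$$\frac12\Big(\ln\big[(1-D/\Phi)^2-(B/\Phi)^2\big]\Big)'=-(D/\Phi)'-(B/\Phi)(B/\Phi)'+O(\Delta^{3/2}).$$

Inserting this into (17) we obtain

$$J=D+\chi\,(D/\Phi)'-2\pi\beta^2\chi\,mk+o(\Delta).\tag{20}$$

**Lemma 5.** *Under (10) there are $\varepsilon_p\to0$ such that $\nu(|t-s|\leqslant\varepsilon_p)\to1$ and*

$$\mathcal E(H+h)-EP_N^0=\int_{|t-s|\leqslant\varepsilon_p}J\,d\nu+o(\Delta).\tag{21}$$

*Uniformly for $|t-s|\leqslant\varepsilon_p$,*

$$J(t)=\frac{\chi(t)}{\Phi(t)}\int|h|\sinh(t|x_1|)\,\Lambda\,G\,d\gamma-2\pi\beta^2\chi_0m(s)k(s)+o(\Delta),\tag{22}$$

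*where the function $G=G(t,\mathbf X)$ satisfies, uniformly on $\mathcal B(\bar\xi)$,*

$$s(\xi_0-\xi)-o(1)\leqslant G\leqslant s(\xi_0-\xi)+\frac{tx_1^2}3+o(1).\tag{23}$$

*Proof.* Take $\varepsilon_p=|s_N-s|+\Delta^{1/5}+p^{-1/10}$. Since $Z''\leqslant-c$ and $|\ell|\leqslant K\sqrt\Delta$, we have $\nu(|t-s|>\varepsilon_p)\leqslant\exp(-cp^{4/5})$. By (19) and (20), $|J|\leqslant K\Delta e^{K\sqrt p}$ everywhere. So (21) follows from (9).

Differentiation of $D$ in (20), together with Lemma 1, gives (22) with

$$G=\frac{\Phi(t)}{\chi(t)}-m(t)+|x_1|\coth(t|x_1|)+\partial_t\ln\Lambda .$$

By the definitions of $\chi_0$ and $k$,

$$\frac{\Phi(s)}{\chi_0}-m(s)+\frac1s=s+\frac1s\cdot\frac{1+u_0^2}{1-u_0^2}+\frac1s=s\xi_0 .$$

Now (23) follows from Lemma 1, (18) and the inequalities $1\leqslant z\coth z\leqslant1+z^2/3$. ∎

**6. The exponentially small term.** By (23), the effect of reversing a decision near the hyperplane changes sign at $\xi=\xi_0$. This determines the exponent in Theorem 1.

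We need one truncation estimate. Suppose that $\|f-H\|_1\to0$ and that a classifier $\tilde f$ coincides with $f$ on $\mathcal B(\bar\xi)$, where $\bar\xi>1$. By Lemma 2(b), the probabilities $Q_j$ of $f$ are bounded away from zero. Those of $\tilde f$ differ from them by at most

$$\gamma\Big(|\mathbf X|>\sqrt{\bar\xi p}-R\Big)\leqslant e^{-pI(\bar\xi)+o(p)},$$

by Chernoff's bound for the chi-square distribution. The ratio of the two weights $W$ is then $1+O(Ne^{-pI(\bar\xi)+o(p)})$. Therefore

$$|\mathcal E(f)-\mathcal E(\tilde f)|\leqslant e^{-pI(\bar\xi)+o(p)}.\tag{24}$$

*Proof of Theorem 1.* The limit of $EP_N^0$ is given by (8) and Lemma 1.

*Lower bound.* By (7), choose classifiers $f$ with $\mathcal E(f)\leqslant EP_N^*+e^{-p^2}$. Since $EP_N^*\leqslant EP_N^0$, we have $\int Q\,d\nu\geqslant\Phi(s)-o(1)$. The set $U$ of Lemma 4 has $\nu(U)\to0$, so some points outside it satisfy $Q\geqslant\Phi(s)-o(1)$. Hence $\|f-H_{\mathbf v}\|_1\to0$ for suitable unit vectors $\mathbf v$.

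Fix $\bar\xi\in(1,\xi_0)$ and write $\mathcal B=\mathcal B(\bar\xi)$. By Bessel's inequality,

$$\Big|\int_{\mathcal B}f\,\mathbf X\,d\gamma-\frac{\mathbf v}{\sqrt{2\pi}}\Big|\leqslant\|f1_{\mathcal B}-H_{\mathbf v}\|_2\to0 .$$

Rotate the coordinates so that $\int_{\mathcal B}f\,\mathbf X\,d\gamma$ points along the positive first axis. Then $\|f-H\|_1\to0$. The function $h=(f-H)1_{\mathcal B}$ satisfies (10), except at indices where it vanishes a.e. We claim that, for large $p$,

$$\mathcal E(H+h)\geqslant EP_N^0.\tag{25}$$

This is trivial if $h=0$ a.e. Otherwise put

$$\omega(\xi)=(\xi_0-\xi)\,e^{((R^2-s^2)\xi-R^2)/2},\qquad\Delta_\omega=\int|x_1h|\,\omega(\xi)\,d\gamma .$$

On $[0,\bar\xi]$ we have $c\leqslant\omega\leqslant K$, so $\Delta_\omega\geqslant c\Delta$. By (18), (23) and $\sinh z\geqslant z$, the first term of (22) is at least

$$(1-o(1))\,\frac{\chi_0s^2}{\Phi(s)}\,\Delta_\omega .$$

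For the second term we use the Cauchy–Schwarz inequality, (12), and the convergence $\xi\to1$ in probability:

$$\beta^2\leqslant\int h_0^2\,\omega\,d\gamma\int_{\xi\leqslant\bar\xi}\frac{d\gamma}\omega\leqslant(1+o(1))\sqrt{\frac2\pi}\,\frac{e^{s^2/2}}{\xi_0-1}\,\Delta_\omega .$$

Since $2/(\xi_0-1)=s^2(1-u_0^2)$, these two bounds give, for $|t-s|\leqslant\varepsilon_p$,

$$J(t)\geqslant\frac{\chi_0s^2}{\Phi(s)}\Big(1-(1-u_0^2)k(s)-o(1)\Big)\Delta_\omega\geqslant c\Delta .$$

The last step uses $k<1$. Now (21) proves (25).

From (24) and (25),

$$EP_N^0-EP_N^*\leqslant e^{-pI(\bar\xi)+o(p)}\qquad\text{for every fixed }\bar\xi\in(1,\xi_0).\tag{26}$$

*The cubic classifier.* Let $f$ be the indicator that the DF (5) is positive, with $\mathbf A$ the first coordinate vector. The expected PMC in the theorem is $\mathcal E(f)$. Up to a null set, $f$ differs from $H$ exactly where

$$|\mathbf X|^2/p>\xi_1+x_1^2/3 .$$

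Take $\bar\xi=\xi_1+1$ and $h=(f-H)1_{\mathcal B(\bar\xi)}$. This function is odd in $x_1$, so $\beta=0$ and $\int h\,\mathbf Y\,d\gamma=0$. Clearly $\Delta\to0$. Also, $|h|=1$ on the set

$$1/p\leqslant|x_1|\leqslant2/p,\qquad\xi_1p+1\leqslant|\mathbf Y|^2\leqslant\xi_1p+2 .$$

Stirling's formula for the chi-square density therefore gives $\Delta\geqslant e^{-pI(\xi_1)+o(p)}$. In particular (10) holds.

On the support of $h$ we have $x_1^2\leqslant3$ and $\xi\geqslant\xi_1+x_1^2/3-3/p$. There (23) gives $G\leqslant-s(\xi_1-\xi_0)+o(1)$. By (21) and (22),

$$\mathcal E(H+h)\leqslant EP_N^0-c\Delta .$$

By (24), $\mathcal E(f)$ differs from $\mathcal E(H+h)$ by at most $e^{-pI(\xi_1+1)+o(p)}=o(\Delta)$. Thus

$$EP_N^0-EP_N^*\geqslant EP_N^0-\mathcal E(f)\geqslant e^{-pI(\xi_1)+o(p)}.\tag{27}$$

Since $f=H$ a.e. on $\mathcal B(\xi_1)$, estimate (24) gives the matching upper bound for $EP_N^0-\mathcal E(f)$. This proves the statement about (5). Letting $\bar\xi\uparrow\xi_0$ in (26) and $\xi_1\downarrow\xi_0$ in (27), we obtain (4). ∎

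The gain has a simple explanation. An unusually long learning vector close to the hyperplane is more probable when the class mean has a large component parallel to the hyperplane, that is, when the hyperplane is badly oriented. The DF (5) reverses its decision on such vectors. This raises the PMC of a well oriented draw slightly, but it lowers the chance of acceptance more for worse oriented ones. For $\xi>\xi_0$ the second effect is the larger.

**7. Numerical results.** Table 1 gives rounded values of the constants in (3), (4) and (6), for the two distances and three of the ratios $N/p$ used by Basalykas (1996). They are limiting constants, and they do not bound the remainders at a given finite $p$.

**Table 1.** The main term, the coefficient $\kappa$ of the removable error, and the exponent $I(\xi_0)$ of the remaining gain

| $\delta$ | $N/p$ | $u_0$ | $\Phi(-s)$ | $\kappa$ | $\xi_0$ | $I(\xi_0)$ |
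|---|---|---|---|---|---|---|
| 1 | 0.6 | 0.359 | 0.429 | 0.009 | 72.2 | 33.5 |
| 1 | 2 | 0.666 | 0.370 | 0.033 | 33.4 | 14.5 |
| 1 | 10 | 0.910 | 0.324 | 0.068 | 57.4 | 26.2 |
| 4 | 0.6 | 0.506 | 0.156 | 0.033 | 3.63 | 0.67 |
| 4 | 2 | 0.693 | 0.083 | 0.069 | 3.00 | 0.45 |
| 4 | 10 | 0.872 | 0.041 | 0.133 | 3.74 | 0.71 |

For criterion (1), under the assumptions of Section 2, we draw two conclusions.

1. The main term found by Basalykas is the limit of the minimax error over all priors. No choice of weight distribution, nonlinear features or network architecture lowers it.
2. The whole possible improvement is $(\kappa+o(1))/N$, with $\kappa<0.14$ in the tabulated cases. All but an exponentially small part of it is obtained by setting the threshold to zero.

**REFERENCES**

Alexander, Y., Y. Slutzky, Y. Ran-Milo, and N. Cohen (2025). Do neural networks need gradient descent to generalize? A theoretical study. arXiv:2506.03931.

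Bakry, D., and M. Émery (1985). Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, Lecture Notes in Mathematics, **1123**, 177–206.

Bakry, D., and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae,* **123**, 259–281.

Basalykas, A. (1996). The expected probability of misclassification of linear zero empirical error classifier. *Informatica,* **7**(2), 137–154.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete,* **70**, 1–13.

Buzaglo, G., I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry (2024). How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. arXiv:2402.06323.

Chen, A. Y., and A. El Alaoui (2026). How abundant are good interpolators? arXiv:2606.06469.

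Chiang, P., *et al.* (2023). Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. *International Conference on Learning Representations.*

De, A., E. Mossel, and J. Neeman (2020). Robust testing of low-dimensional functions. arXiv:2004.11642.

Dičiūnas, V. (2001). Generalization error of randomized linear zero empirical error classifier: non-centered data case. *Informatica,* **12**(2), 221–238.

Dičiūnas, V., and Š. Raudys (2000). Generalization error of randomized linear zero empirical error classifier: simple asymptotics for centered data case. *Informatica,* **11**(4), 381–396.

Frieze, A., and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica,* **19**, 175–220.

Isaksson, M., and E. Mossel (2012). Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics,* **189**, 347–396.

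Otto, F., and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis,* **173**, 361–400.

Raudys, Š. (1993). On shape of pattern error function, initializations and intrinsic dimensionality in ANN classifier design. *Informatica,* **4**(3–4), 360–383.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics,* **24**, 130–132.

Seung, H. S., H. Sompolinsky, and N. Tishby (1992). Statistical mechanics of learning from examples. *Physical Review A,* **45**, 6056–6091.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics, Hayward.

Theisen, R., J. M. Klusowski, and M. W. Mahoney (2021). Good classifiers are abundant in the interpolating regime. *International Conference on Artificial Intelligence and Statistics.*
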